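# What a Noise Space Is Worth: Optimal Regret of Spherical Priors in Nested Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** To make Bayesian linear regression robust, de Kock and Eggers place one spherically symmetric prior on the model space and another on the whole remaining noise space. We determine how much robustness any such prior can deliver. For $N$ data points with Gaussian errors and a full sequence of nested models, we consider the worst-case excess risk of the posterior mean over the best least-squares model. With known variance, its minimum over all model weights and radial priors is of order $N^{1/2}$ without noise parameters and $N^{1/3}$ with them. If the variance may be wrong by ten percent, both become $N$. When the dimension of the noise space is itself left uncertain, an explicit prior has bounded excess risk throughout that range of variances, even against the best model chosen in hindsight.

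## 1 Introduction

The model which best predicts a set of data usually omits part of the signal, and a robust Bayesian analysis should allow for this. Akaike [1] did so by following the $K$ model parameters with noise parameters $\beta_{K+1},\dots,\beta_M$ which are small but not zero. De Kock and Eggers [2] set $M=N$, so that model space and noise space together fill the data space, and gave each space a uniform direction and a prior for its radius.

Their construction leaves the model weights and radial priors open. We ask how robust the best choice is, and whether anything was lost in setting $M=N$. We measure robustness by *regret*, the largest amount by which the risk of the posterior mean exceeds that of the best nested least-squares model. For Gaussian errors and unrestricted signals, the smallest attainable regret has the following order.

| Noise parameters | Variance as quoted | Variance within 10% of quoted |
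|---|---|---|
| none, $M=K$ | $N^{1/2}$ | $N$ |
| all, $M=N$ | $N^{1/3}$ | $N$ |
| $M$ uncertain | bounded | bounded |

The first row covers every spherical model prior [3], including all zero-centred mixtures of $g$-priors [4].

Much is known about this regret outside the Bayesian framework. Selection by the AIC exceeds the best risk by at most the order of its square root [5]. Leung and Barron [6] obtained a logarithmic regret by taking square roots of the Bayesian weights of Hartigan [7], and Golubev [8] localised their bound. The strongest result we know of is that of Bellec and Yang [9], whose convex program comes within a constant of the model with smallest risk. Bellec [10] competes with the best model in hindsight and tolerates a wrong variance, with a remainder of order $\log N$. Stacking can also improve on the selected model [11].

On the Bayesian side, failures of model averaging have been shown for particular priors [12, 13] and for priors which select consistently [14]. We are not aware of earlier sharp bounds over all spherical priors, or of an earlier posterior mean shown to have bounded regret.

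Two of our ideas are borrowed. Som, Hans and MacEachern [15] observed that one large coefficient switches off the shrinkage of a $g$-prior mixture, and this suggested our test signal. The gain obtained halfway between two competing fits is a standard device in aggregation [9, 10, 16].

Section 2 defines regret and derives a formula for the risk, and Section 3 describes the classes of priors. Lower bounds are derived in Section 4 and optimal priors constructed in Section 5. We collect the results in Section 6 and discuss them in Section 7.

## 2 Bayesian linear regression

### 2.1 Canonical form and regret

We divide the data by their quoted uncertainties and orthonormalise $N$ linearly independent basis vectors in their given order. In these coordinates
$$z=\mu+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,vI_N),$$
with an arbitrary signal $\mu\in\mathbb R^N$. The analyst always uses the likelihood with $v=1$, while the true value lies in $[0.9,1.1]$. The letters $c,C$ denote positive absolute constants which may change from line to line.

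The least-squares fit $P_Kz$ keeps the first $K$ coordinates and has $\chi_K^2=\sum_{k>K}z_k^2$. Its loss and the best risk are
$$\mathcal L_K=\|P_Kz-\mu\|^2,\qquad R^*=\min_{0\le K\le N}E\mathcal L_K=\min_{0\le K\le N}\Big\{vK+\sum_{k>K}\mu_k^2\Big\}.$$

A *prior* $\Pi$ is any nonzero measure on $\mathbb R^N$ whose mass in a ball grows at most polynomially with the radius. This includes the improper priors of [2]. The evidence is $m(z)=\int e^{-\|z-\beta\|^2/2}\,\Pi(d\beta)$. We write $\langle\cdot\rangle$ for posterior averages and $E$ for averages over data.

Since $m(z)e^{\|z\|^2}$ is bounded away from zero, the region $\|\beta\|>4\|z\|$ contributes a bounded amount to each posterior moment. These moments and $\log m$ therefore grow at most polynomially, which justifies the differentiations and integrations by parts below.

The posterior mean $\bar\beta=\langle\beta\rangle$ has loss $\mathcal L=\|\bar\beta-\mu\|^2$ and risk $R=E\mathcal L$. For a signal strength $1\le\gamma\le\infty$, its regret is
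$$\operatorname{Reg}(\Pi;\gamma,v)=\sup_{\|\mu\|\le\gamma}(R-R^*).$$
This is nonnegative because $R^*=0$ at $\mu=0$.

### 2.2 A risk formula linear in the posterior

Differentiating the evidence gives
$$\nabla\log m=\bar\beta-z,\qquad \partial\bar\beta_k/\partial z_k=\operatorname{var}(\beta_k\mid z),\tag{1}$$
so that Stein's integration by parts [17] reads
$$E\operatorname{var}(\beta_k\mid z)=v^{-1}E\big[\varepsilon_k(\bar\beta_k-\mu_k)\big].\tag{2}$$
Subtracting this from $E\langle(\beta_k-\mu_k)^2\rangle$, we obtain
$$E(\bar\beta_k-\mu_k)^2=E\big\langle(\beta_k-\mu_k)^2-v^{-1}\varepsilon_k(\beta_k-\mu_k)\big\rangle.\tag{3}$$
The right-hand side is linear in the posterior. For a mixture prior it can be bounded one component at a time, without knowing the weights.

## 3 Model space and noise space

An *elementary prior* has a label $(K,M,r,q)$ with $0\le K\le M\le N$ and $r,q\ge0$. The model block $(\beta_1,\dots,\beta_K)$ is uniform on the sphere of radius $r$. The noise block $(\beta_{K+1},\dots,\beta_M)$ is independently uniform on the sphere of radius $q$, and the remaining coordinates vanish. Arbitrary mixtures over labels form three classes:

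- $\mathcal P_0$, in which $M=K$;
- $\mathcal P_N$, in which $M=N$;
- $\mathcal P_*$, in which $M$ is unrestricted.

Setting $q=0$ shows that $\mathcal P_0\subset\mathcal P_N\subset\mathcal P_*$. All priors of [2] lie in $\mathcal P_N$, and the limit which yields the robust BIC lies in $\mathcal P_0$.

Given the label and the data, the blocks are independent. For a block $B$, write $g(\|z_B\|)$ for the logarithm of the spherical average of $e^{\beta_B\cdot z_B}$. The function $g$ is even and convex. The conditional mean and covariance of the block are the gradient and Hessian of $g(\|z_B\|)$, namely
$$a\,z_B\qquad\text{and}\qquad a\,(I-uu^{\mathsf T})+g''\,uu^{\mathsf T},$$
where $u=z_B/\|z_B\|$. We call $a=g'(\|z_B\|)/\|z_B\|\ge0$ the *factor* of the block. For any $d$ of its coordinates it follows that
$$\text{sum of their conditional variances}\ \ge\ (d-1)\,a.\tag{4}$$

## 4 Limits of a fixed noise space

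### 4.1 A test signal

Let $\Pi\in\mathcal P_N$. A label with $K=0$ describes a single sphere and can be relabelled with $K=N$, so we assume $K\ge1$. Take an integer $n\ge1$ with $j=n+1\le N$, and assume $n\le N/8$ unless $\Pi\in\mathcal P_0$. The test signal is
$$\mu_1=H\ge1,\qquad \mu_j=t\in[0,2\sqrt n],\qquad \mu_k=0\ \text{ otherwise}.$$
The large first coefficient makes it costly to shrink the model block. The zeros beyond $j$ make it costly to retain the noise block.

Fix a label, and write $1-b$ and $a$ for the factors of its model and noise blocks. Let $Q_k$ be the conditional average of the bracket in Eq. (3), and $\operatorname{var}_k$ the conditional variance of $\beta_k$. Then
$$\begin{aligned}
Q_k&=\operatorname{var}_k+(1-v^{-1})\varepsilon_k^2-(2-v^{-1})\,b\,\varepsilon_kz_k+b^2z_k^2,&&k\le K,\\
Q_k&\ge\mu_k^2+v^{-1}\mu_k\varepsilon_k-a\,z_k(2\mu_k+v^{-1}\varepsilon_k),&&k>K.
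\end{aligned}$$
Completing the square in the first line gives
$$Q_1\ge\operatorname{var}_1+\tfrac12b^2z_1^2-\varepsilon_1^2.\tag{5}$$
Define
$$U=\sum_{k=2}^j\big(1+2|\varepsilon_kz_k|+2|\mu_kz_k|\big),\qquad T=|1-v^{-1}|\max_{i\le j}\Big|\sum_{k=2}^i(\varepsilon_k^2-v)\Big|.$$
We have $EU^2\le Cn^2$ and, by Doob's inequality, $ET\le C|v-1|\sqrt n$.

By Eq. (4), the variances in the model block supply at least $1-b$ for each coordinate $2\le k\le\min(K,j)$. Using $1+(1-v^{-1})\varepsilon_k^2=v+(1-v^{-1})(\varepsilon_k^2-v)$, we find
$$\begin{aligned}
\sum_{k\le j}Q_k\ \ge\ & vn\,\mathbf 1_{K\ge j}+(t^2+v^{-1}t\varepsilon_j)\,\mathbf 1_{K<j}\\
&-\varepsilon_1^2-T+\big(\tfrac12b^2z_1^2-|b|U\big)-aU\,\mathbf 1_{K<j}.
\end{aligned}\tag{6}$$

We next eliminate $b$. On the event $|\varepsilon_1|\le H/2$ we have $z_1^2\ge H^2/4$, so the bracket containing $b$ is at least $-2U^2/H^2$. On the complement we use instead $Q_k\ge-\varepsilon_k^2/(4v^2)$, which follows by minimising the bracket in Eq. (3). The complement depends only on $\varepsilon_1$ and has probability at most $4v/H^2$. Restoring the first line of Eq. (6) there costs at most $C(1+n/H^2)$ in expectation.

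To eliminate $a$, put
$$w=\langle\mathbf 1_{K\ge j}\rangle,\qquad A=\langle a\,\mathbf 1_{K<j}\rangle.$$
For the coordinates beyond $j$ we use the loss itself in place of Eq. (3). All factors are nonnegative, so
$$\sum_{k>j}\bar\beta_k^2\ge A^2\chi_j^2.\tag{7}$$
Now $A^2\chi_j^2-AU\ge-U^2/(4\chi_j^2)$. The variables $U$ and $\chi_j^2$ are independent, and $E\chi_j^{-2}=1/[v(N-j-2)]\le C/N$. Averaging Eq. (6) over labels and data therefore yields
$$R\ \ge\ E\big[vn\,w+(t^2+v^{-1}t\varepsilon_j)(1-w)\big]-C\Big(1+\frac{n^2}{H^2}+\frac{n^2}{N}+|v-1|\sqrt n\Big).\tag{8}$$
For $\Pi\in\mathcal P_0$ we have $A=0$ and the term $n^2/N$ is absent. The prior now enters only through the function $w(z)\in[0,1]$.

### 4.2 Correct variance

Let $v=1$ and $t=\sqrt n+s$, where $s=\pm1$ with equal probabilities. With $\zeta=z_j-\sqrt n$, the square bracket in Eq. (8) equals
$$n+(1-w)\big[\sqrt n\,(s+\zeta)+s\zeta\big].$$
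Since $E[s\mid z]=\tanh\zeta$, the term $(1-w)s\zeta$ has nonnegative mean. The mean of $(1-w)(s+\zeta)$ is smallest when $1-w=\mathbf 1_{\zeta<0}$, and it then equals $-1+\kappa$, where
$$\kappa=2\Phi(-1)-\varphi(1)>0.07.$$
Here $\Phi$ and $\varphi$ are the standard normal distribution function and density.

The model $K=j$ has risk $n+1$, and for $s=-1$ the model $K=1$ has risk $n-2\sqrt n+2$. The average of $R^*$ is thus at most $n-\sqrt n+3/2$, and
$$\frac12\sum_{s=\pm1}(R-R^*)\ \ge\ \kappa\sqrt n-C\Big(1+\frac{n^2}{H^2}+\frac{n^2}N\Big),\tag{9}$$
again without the last term for $\mathcal P_0$.

Take $H=\min(\gamma/2,N)$ and
$$n=\big\lfloor c_0\min(N,\gamma^{4/3})\big\rfloor\ \text{ for }\mathcal P_0,\qquad n=\big\lfloor c_0\min(N^{2/3},\gamma^{4/3})\big\rfloor\ \text{ for }\mathcal P_N,$$
with a small absolute constant $c_0\le1/8$. If $n\ge1$, both test signals satisfy $\|\mu\|\le\gamma$ and Eq. (9) is at least $\kappa\sqrt n/2-C$. As regret is nonnegative, we conclude in all cases that
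$$1+\operatorname{Reg}(\Pi;\gamma,1)\ \ge\ \begin{cases}c\min(N^{1/2},\gamma^{2/3}),&\Pi\in\mathcal P_0,\\ c\min(N^{1/3},\gamma^{2/3}),&\Pi\in\mathcal P_N.\end{cases}\tag{10}$$

### 4.3 Other fixed values of $M$

Suppose that every label has $M=K$ or $M\in\mathcal M$, for a given set $\mathcal M$. Let $M_1<M_2$ be neighbours in $\mathcal M\cup\{0,N\}$, and put $G=M_2-M_1$.

Condition on the data outside the stretch $M_1<k\le M_2$. Inside it, $\bar\beta$ is the posterior mean for the $G$-dimensional prior obtained by integrating the outside likelihood against $\Pi$. Each label has at most one block boundary within the stretch, and contributes a measure invariant under rotations on either side of that boundary. The induced prior therefore belongs to the class $\mathcal P_N$ in dimension $G$.

The two test signals of Section 4.2 do not depend on the prior. We place them on the stretch, with zeros after it and independent $\mathcal N(0,N)$ coefficients before it. These first $M_1$ coordinates cost any estimator an average risk of at least $M_1N/(N+1)\ge M_1-1$, and they add at most $M_1$ to $R^*$. Equation (9) then gives
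$$1+\operatorname{Reg}(\Pi;\infty,1)\ge c\,G^{1/3}.\tag{11}$$

### 4.4 Misspecified variance

Fix $0.9\le v_1<v_2\le1.1$. Suppose that along some sequence $N\to\infty$ there are priors in $\mathcal P_N$ with
$$\rho_N=\sup_{v_1\le v\le v_2}\operatorname{Reg}(\Pi;\infty,v)=o(N).$$
We derive a contradiction by computing a change in log evidence in two ways.

Take $H=N$, and choose $n=o(N)$ with $\sqrt{N(1+\rho_N)}=o(n)$. Then $\rho_N=o(n)$ and $R\le\min(vn,t^2)+o(n)$, uniformly in $t$ and $v$. Equation (8) becomes
$$vn\,Ew+t^2(1-Ew)\le\min(vn,t^2)+o(n).$$
For $t=x\sqrt n$, it follows that $Ew\to0$ if $x^2<v$ and $Ew\to1$ if $x^2>v$.

We have $\bar\beta_j=(w+A-\langle b\,\mathbf 1_{K\ge j}\rangle)z_j$. The Cauchy–Schwarz inequality gives three estimates.

- By Eq. (7), $E[A^2\chi_j^2]=O(n)$, so $E[A|z_j|]=O(n/\sqrt N)=o(\sqrt n)$.
- By Eqs. (3) and (5), $E[\langle b^2\rangle z_1^2]=O(n)$. On $|\varepsilon_1|\le H/2$, the term in $b$ thus contributes $O(n/N)$.
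- The complementary event has probability $O(N^{-2})$, while $E(\bar\beta_j-wz_j)^2=O(n)$. It contributes $o(1)$ to $E|\bar\beta_j-wz_j|$.

Hence $E\bar\beta_j=t\,Ew+o(\sqrt n)$ uniformly.

Now let $\Psi(t,v)=E\log m(z)$. By Eq. (1), $\partial_t\Psi=E\bar\beta_j-t$, and dominated convergence gives
$$I(v):=2\big[\Psi(0,v)-\Psi(2\sqrt n,v)\big]=2\int_0^{2\sqrt n}(t-E\bar\beta_j)\,dt=vn+o(n).\tag{12}$$
On the other hand, the heat equation and Eq. (1) give
$$2\,\partial_v\Psi=W(t,v)-N,\qquad W(t,v)=\sum_kE\operatorname{var}(\beta_k\mid z)\ge0.$$
At $t=0$ we have $R\le v+\rho_N$, so Eq. (2) gives $W(0,v)\le\sqrt{NR/v}=o(n)$. Therefore $I'(v)\le W(0,v)=o(n)$ uniformly, whereas Eq. (12) requires $I(v_2)-I(v_1)=(v_2-v_1)n+o(n)$. This contradiction proves
$$\liminf_{N\to\infty}\ \frac1N\inf_{\Pi\in\mathcal P_N}\ \sup_{v_1\le v\le v_2}\operatorname{Reg}(\Pi;\infty,v)>0.\tag{13}$$

## 5 Gaussian priors with fixed and free noise spaces

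### 5.1 Four priors

For $0\le f\le1$, give a coordinate the prior $\mathcal N(0,f/(1-f))$, read as a point mass if $f=0$ and as flat if $f=1$. Its posterior mean is $fz_k$. We scale its mass so that its evidence is $e^{-(1-f)z_k^2/2}$.

Use $f=f_1$ in the model block, $f=f_2$ in the noise block and $f=0$ beyond. Mixing over the allowed $K\le M$ with weights $\exp\{-\frac12[(f_1-f_2)\tau_1K+f_2\tau_2M]\}$ gives the posterior
$$p(K,M\mid z)\propto\exp\Big\{\frac{f_1-f_2}2\sum_{k\le K}(z_k^2-\tau_1)+\frac{f_2}2\sum_{k\le M}(z_k^2-\tau_2)\Big\}.\tag{14}$$
We need four cases, in which $0<h\le1/2$.

| Prior | Class | $f_1$ | $f_2$ | $\tau_1$ | $\tau_2$ |
|---|---|---|---|---|---|
| $\Pi_1$ | $\mathcal P_0$ | $1$ | $0$ | $2$ | immaterial |
| $\Pi_2$ | $\mathcal P_0$ | $1-h$ | $0$ | $2-h/2$ | immaterial |
| $\Pi_3$ | $\mathcal P_N$ | $1$ | $h$ | $2+h/2$ | immaterial |
| $\Pi_4$ | $\mathcal P_*$ | $1$ | $1/2$ | $3$ | $8/5$ |

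The first is Hartigan's prior [7] and the second is a $g$-prior. In the fourth, the noise parameters have Akaike's unit variance.

By convexity, $\mathcal L$ is at most the posterior average of the losses of the conditional means given $(K,M)$. For one coordinate such a loss is
$$(fz_k-\mu_k)^2=\varepsilon_k^2+V_k(f)-2(1-f)\xi_k,\tag{15}$$
where
$$V_k(f)=(1-f)^2z_k^2-2v(1-f),\qquad \xi_k=\varepsilon_kz_k-v.$$

### 5.2 Two estimates

The first estimate controls the terms $V_k$ and holds for all data. Let $K$ range over an integer interval containing $J$, with probabilities proportional to $\exp\{\alpha\sum_{k\le K}(z_k^2-\tau)\}$, where $\alpha\ge1/4$ and $0\le\tau\le3$. Let $0<\eta\le1$.

The probability of a value $K<J$ is at most $\exp\{-\alpha\sum_{K<k\le J}(z_k^2-\tau)\}$. Hence
$$\Big\langle\exp\Big\{\alpha\sum_{K<k\le J}(z_k^2-\tau-\eta)\Big\}\Big\rangle\le1+\sum_{i\ge1}e^{-\alpha\eta i}\le1+\frac1{\alpha\eta}.$$
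By Jensen's inequality, $\langle\sum_{K<k\le J}(z_k^2-\tau-\eta)\rangle\le16/\eta$. In the same way, $\langle\sum_{J<k\le K}(\tau-\eta-z_k^2)\rangle\le16/\eta$. Multiplying these by $1+\eta$ and $1-\eta$ respectively and using $1+\tau+\eta\le5$, we obtain
$$\begin{aligned}
\Big\langle\sum_{K<k\le J}\big[z_k^2-(\tau+6\eta)+\eta(1+z_k^2)\big]\Big\rangle&\le32/\eta,\\
\Big\langle\sum_{J<k\le K}\big[(\tau-6\eta)-z_k^2+\eta(1+z_k^2)\big]\Big\rangle&\le32/\eta.
\end{aligned}\tag{16}$$

The second estimate is a maximal inequality of the kind used in [8]. Let $J_0$ be a model attaining $R^*$, and put
$$S_i=\sum_{k\le i}\xi_k,\qquad S_i'=\sum_{k\le i}(\varepsilon_k^2-v),\qquad d(i,i')=\sum_{\min(i,i')<k\le\max(i,i')}(1+z_k^2).$$
Let $Z_\eta\ge0$ be the smallest number such that
$$\max\big(|S_i-S_{J_0}|,\ |S_i'-S_{J_0}'|\big)\le\eta\,d(i,J_0)+Z_\eta\quad\text{for all }i.\tag{17}$$
If $X$ is one of $\pm\xi_k$ or $\pm(\varepsilon_k^2-v)$, then
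$$X-\eta(1+z_k^2)\le\pm(\varepsilon_k^2-v)+u\mu_k\varepsilon_k-\eta(1+\mu_k^2)$$
for a constant $|u|\le3$. For $0<\lambda\le1/10$, the Cauchy–Schwarz inequality gives
$$Ee^{\lambda[X-\eta(1+z_k^2)]}\le\exp\big[(C\lambda^2-\lambda\eta)(1+\mu_k^2)\big],$$
which is at most one for $\lambda=c\eta$. We apply the maximal inequality for nonnegative supermartingales to both sums, both signs and both directions from $J_0$. The result is
$$\Pr(Z_\eta>x)\le8e^{-c\eta x},\qquad EZ_\eta\le C/\eta.\tag{18}$$

### 5.3 Fixed noise space

Let $v=1$ and $J=J_0$. For the first three priors we compare Eq. (15) with the loss of $P_Jz$. Between $K$ and $J$, the differences of the terms $V_k$ are
$$\begin{aligned}
V_k(f_2)-V_k(1)&=(1-f_2)^2\Big(z_k^2-\frac2{1-f_2}\Big),&&K<k\le J,\\
V_k(f_1)-V_k(0)&=f_1(2-f_1)\Big(\frac2{2-f_1}-z_k^2\Big),&&J<k\le K.
\end{aligned}$$
Both prefactors lie in $[1/4,1]$. For $\Pi_2$ and $\Pi_3$, the choice $\eta=h/12$ gives
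$$\frac2{2-f_1}\le\tau_1-6\eta,\qquad\tau_1+6\eta\le\frac2{1-f_2}.$$
By Eq. (16), the sum of these differences has posterior average at most $64/\eta-\frac\eta4\langle d(K,J)\rangle$. On the same coordinates, the terms $\xi_k$ contribute at most
$$2|S_K-S_J|\le\tfrac\eta4\,d(K,J)+2Z_{\eta/8}.$$
The expected excess loss between $K$ and $J$ is therefore at most $C/\eta$.

For $\Pi_1$, the same argument applies for any $\eta\le1$ at an extra cost of $6\eta N$. The other coordinates agree with $P_Jz$, and $\eta=N^{-1/2}$ gives
$$\operatorname{Reg}(\Pi_1;\infty,1)\le CN^{1/2}.\tag{19}$$

For $\Pi_2$, each coordinate $k\le\min(K,J)$ adds at most $h^2\mu_k^2-2h(1-h)\mu_k\varepsilon_k$. By Doob's inequality their sum has expectation at most $h^2\gamma^2+4h\gamma$. For finite $\gamma$, taking $h=\gamma^{-2/3}/2$ gives
$$\operatorname{Reg}(\Pi_2;\gamma,1)\le C\gamma^{2/3}.\tag{20}$$

For $\Pi_3$, each coordinate $k>\max(K,J)$ adds at most $h^2\varepsilon_k^2+Y_k$, where $Y_k=-2h(1-h)\mu_k\varepsilon_k-h\mu_k^2$. Since $Ee^{Y_k}\le1$, the maximal inequality gives $E\max_i\sum_{k>i}Y_k\le1$. The regret is thus at most $C/h+h^2N+1$, and $h=N^{-1/3}/2$ gives
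$$\operatorname{Reg}(\Pi_3;\infty,1)\le CN^{1/3}.\tag{21}$$

### 5.4 Free noise space

For $\Pi_4$, Eq. (14) takes the form
$$p(K,M\mid z)\propto\mathbf 1_{K\le M}\,\exp\Big[-\frac{\chi_K^2+3K}4-\frac{\chi_M^2+\frac85M}4\Big],\qquad\bar\beta=\tfrac12\langle P_K+P_M\rangle z.\tag{22}$$
Cumulative sums evaluate this in $O(N)$ operations.

Let $v\in[0.9,1.1]$ and let $J$ be any model. The conditional mean given $(K,M)$ differs from $P_Jz$ on four disjoint ranges, some of them empty. The differences of the terms $V_k$ are as follows, with $\eta_0=1/50$.

| Range of $k$ | Difference | Threshold |
|---|---|---|
| $K<k\le\min(J,M)$ | $\frac14(z_k^2-4v)$ | $4v\ge3+6\eta_0$ |
| $\min(J,M)<k\le K$ | $2v-z_k^2$ | $2v\le3-6\eta_0$ |
| $M<k\le\max(J,K)$ | $z_k^2-2v$ | $2v\ge\frac85+6\eta_0$ |
| $\max(J,K)<k\le M$ | $\frac34(\frac43v-z_k^2)$ | $\frac43v\le\frac85-6\eta_0$ |

For the first two rows we apply Eq. (16) to $K$ given $M$, with reference point $\min(J,M)$. For the last two we apply it to $M$ given $K$, with reference point $\max(J,K)$. Together the ranges cover all coordinates between $J$ and $K$, and all between $J$ and $M$.

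Put $D_J=\langle d(K,J)+d(M,J)\rangle$ and $c_1=\eta_0/8$. Equation (15) then gives
$$\mathcal L-\mathcal L_J\le C-c_1D_J+\langle S_K+S_M\rangle-2S_J.\tag{23}$$

This holds for all data and every $J$. We may therefore apply it both to $J_0$ and to the random model $J_1$ with the smallest realised loss. Write $d_{01}=d(J_0,J_1)$. From Eqs. (17) and (23), and from $\mathcal L_J=E\mathcal L_J+S_J'$,
$$\begin{aligned}
\mathcal L-\mathcal L_{J_0}&\le C-c_1D_{J_0}+\eta D_{J_0}+2Z_\eta,\\
\mathcal L-\mathcal L_{J_1}&\le C-c_1D_{J_1}+\eta D_{J_0}+2\eta\,d_{01}+4Z_\eta,\\
\mathcal L_{J_0}-\mathcal L_{J_1}&\le\eta\,d_{01}+Z_\eta.
\end{aligned}$$
The triangle inequality gives $2d_{01}\le D_{J_0}+D_{J_1}$. Adding the three lines with $\eta=c_1/4$, we arrive at
$$\mathcal L\le\min_{0\le J\le N}\mathcal L_J+C+\tfrac72Z_\eta.\tag{24}$$

### 5.5 Proper versions

The prior $\Pi_2$ has finite mass. Each of the other three contains a flat component on all of $\mathbb R^N$, so its evidence is bounded away from zero. Every one of its components is the product of a flat measure and a finite one. It follows that $\langle e^{\|\beta-z\|}\rangle\le C_N$ for all $z$, where $C_N$ denotes constants depending only on $N$.

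Multiplying the prior by $e^{-\lambda\|\beta\|}$ makes it normalisable. It stays in its class, because $\|\beta\|$ is fixed by the label. Up to normalisation, the posterior is multiplied by a factor between $e^{-\lambda\|\beta-z\|}$ and $e^{\lambda\|\beta-z\|}$. For $\lambda\le1/2$, the posterior mean therefore moves by at most $C_N\lambda$, uniformly in $z$.

Since $\|\bar\beta-z\|\le C_N$, a sufficiently small $\lambda$ changes the loss by at most $(1+\|\varepsilon\|)/\sqrt N$. This quantity has Gaussian tails uniformly in $N$, so all the upper bounds also hold for proper priors.

## 6 Results

Write $\asymp$ for equality up to absolute constant factors. Combining Eq. (10) with Eqs. (19)–(21), and recalling Eq. (11), gives the value of a fixed noise space.

**Theorem 1.** *For all $N\ge1$ and $1\le\gamma\le\infty$,*
$$\begin{aligned}
1+\inf_{\Pi\in\mathcal P_0}\operatorname{Reg}(\Pi;\gamma,1)&\asymp\min(N^{1/2},\gamma^{2/3}),\\
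1+\inf_{\Pi\in\mathcal P_N}\operatorname{Reg}(\Pi;\gamma,1)&\asymp\min(N^{1/3},\gamma^{2/3}).
\end{aligned}$$
*Both orders are attained by proper priors, which may depend on $N$ and $\gamma$. Moreover, if all labels of $\Pi\in\mathcal P_*$ have $M=K$ or $M\in\mathcal M$, then $1+\operatorname{Reg}(\Pi;\infty,1)\ge cG^{1/3}$, where $G$ is the largest gap in $\mathcal M\cup\{0,N\}$.*

A single fixed $M$ has $G\ge N/2$. The choice $M=N$ of [2] is therefore optimal in order among fixed values, and bounded regret requires the permitted values of $M$ to have bounded gaps.

Equation (13) gives the lower bound for a misspecified variance. The flat prior, whose risk is $vN$, gives the upper bound.

**Theorem 2.** *For fixed $0.9\le v_1<v_2\le1.1$, the quantity*
$$\inf_{\Pi\in\mathcal P}\ \sup_{v_1\le v\le v_2}\operatorname{Reg}(\Pi;\infty,v)$$
*is of exact order $N$ as $N\to\infty$, for both $\mathcal P=\mathcal P_0$ and $\mathcal P=\mathcal P_N$.*

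Finally, Eqs. (18) and (24) show that both obstructions disappear once $M$ is uncertain.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $N$, all $\mu\in\mathbb R^N$, all $v\in[0.9,1.1]$ and all $x\ge0$, the posterior mean (22) satisfies*
$$\Pr\Big(\|\bar\beta-\mu\|^2>\min_{0\le J\le N}\|P_Jz-\mu\|^2+C(1+x)\Big)\le e^{-x}.$$
*In particular, $\operatorname{Reg}(\Pi_4;\infty,v)\le2C$. The same holds for a proper prior in $\mathcal P_*$ which depends only on $N$.*

For nested least squares, Theorem 3 strengthens the guarantee of [9] in two respects. The comparison is with the smallest realised loss, and the variance need not be exact. It also removes the $\log N$ of [10] for this family. Both of those papers cover more general smoothers than we do.

## 7 Discussion and conclusions

Three conclusions follow. Firstly, the noise space of [2] does add robustness: with the correct variance it lowers the optimal regret from $N^{1/2}$ to $N^{1/3}$. A noise prior with variance of order $N^{-1/3}$ achieves this. The gain is lost when that variance is sent to zero, as in the derivation of the robust BIC.

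Secondly, the gain belongs to strong signals. For $\gamma^2\le N$ the two classes have the same optimal order, and a $g$-prior with $g\asymp\gamma^{2/3}$ and suitable model weights attains it.

Thirdly, the remaining obstacle is the size of the noise space. When two models nearly tie, it pays to retain part of the coefficients on which they differ. A sphere that extends to $N$ can do so only by retaining the same part of every later coefficient. In Eq. (22) the two penalties lie on either side of the AIC value 2, so the noise block can cover the doubtful coefficients and then stop.

Our results concern estimation by the posterior mean, for nested models and Gaussian errors. They make no claim about recovering a true number of parameters, and we have not optimised the constants. We have matched the lower bound $G^{1/3}$ only when $M=N$ and when $M$ is entirely free; the intermediate cases remain open.

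## References

[1] H. Akaike, A Bayesian analysis of the minimum AIC procedure, *Ann. Inst. Statist. Math.* 30 (1978) 9–14.

[2] M. B. de Kock and H. C. Eggers, Bayesian model selection for misspecified models in linear regression, arXiv:1706.03343.

[3] M. B. de Kock and H. C. Eggers, Bayesian variable selection with spherically symmetric priors, arXiv:1410.0891.

[4] F. Liang, R. Paulo, G. Molina, M. A. Clyde and J. O. Berger, Mixtures of $g$ priors for Bayesian variable selection, *J. Amer. Statist. Assoc.* 103 (2008) 410–423.

[5] A. Kneip, Ordered linear smoothers, *Ann. Statist.* 22 (1994) 835–866.

[6] G. Leung and A. R. Barron, Information theory and mixing least-squares regressions, *IEEE Trans. Inform. Theory* 52 (2006) 3396–3410.

[7] J. A. Hartigan, Bayesian regression using Akaike priors, preprint, Yale University (2002).

[8] G. K. Golubev, Exponential weighting and oracle inequalities for projection estimates, arXiv:1206.4285.

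[9] P. C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, arXiv:1905.12517.

[10] P. C. Bellec, Optimal bounds for aggregation of affine estimators, *Ann. Statist.* 46 (2018) 30–59.

[11] X. Chen, J. M. Klusowski and Y. S. Tan, Error reduction from stacked regressions, arXiv:2309.09880.

[12] B. Clarke, Comparing Bayes model averaging and stacking when model approximation error cannot be ignored, *J. Mach. Learn. Res.* 4 (2003) 683–712.

[13] P. Grünwald and T. van Ommen, Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it, arXiv:1412.3730.

[14] Y. Yang, Can the strengths of AIC and BIC be shared?, *Biometrika* 92 (2005) 937–950.

[15] A. Som, C. M. Hans and S. N. MacEachern, Block hyper-$g$ priors in Bayesian regression, arXiv:1406.6419.

[16] J.-Y. Audibert, Progressive mixture rules are deviation suboptimal, *Adv. Neural Inf. Process. Syst.* 20 (2007).

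[17] C. Stein, Estimation of the mean of a multivariate normal distribution, *Ann. Statist.* 9 (1981) 1135–1151.
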